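# Hyperplanes, spheres and fixed-center spheres on Gaussian data: the guaranteed advantage, uniformly in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask by how much a separating surface is guaranteed to beat random guessing on $p$ independent standard Gaussian points of $\mathbb R^n$, when an adversary assigns the two classes. We consider hyperplanes, spheres, and spheres whose center is drawn at random independently of the classes. For all $n\ge2$ and $p\ge n^3$ we determine the three guarantees, with probability at least $9/10$, up to factors that depend neither on $n$ nor on $p$. The first two are the combinatorial discrepancies of the sample for halfspaces and for balls.

In this range the Vapnik–Chervonenkis bound $\sqrt{np}$ is attained only when $p$ is polynomial in $n$. For $p\ge e^n$ the value for hyperplanes is $n^{1/4}\sqrt{\log n}\,p^{1/2-1/(2n)}$. The value for spheres has the order of the sum of the other two. Hence, whenever spheres improve on the guarantee of hyperplanes by more than a constant factor, one random center and one sorting of the data already achieve that improvement.

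**Keywords:** Classification, Spherical separation, Discrepancy, Kernel methods.

## 1 Introduction

Astorino and Gaudioso [2] proposed to separate two finite sets $\mathcal A,\mathcal B\subset\mathbb R^n$ by a sphere. They gave two arguments. Spheres include hyperplanes as a limit case, with a comparable number of parameters. Moreover the center can be fixed in advance, and then the radius is found by sorting. Two questions follow: how much is gained by passing from hyperplanes to spheres, and how much is lost by fixing the center?

We answer both for Gaussian data and for the least favourable partition of the data into $\mathcal A$ and $\mathcal B$. The quality of a surface is measured by the number of misclassified points, as in the mixed integer model of [2]. The resulting quantities belong to discrepancy theory.

For fixed $n$, the largest halfspace discrepancy of $p$ points has order $p^{1/2-1/(2n)}$, by Alexander [1] and Matoušek [13]. For balls, Matoušek, Welzl and Wernisch [14] proved an upper bound larger by a factor $\sqrt{\log p}$; see [7] for explicit constants. In high dimension the standard bound for both families is $O(\sqrt{np})$, given by random labels. We know of no earlier matching bounds that are uniform in the dimension, nor of any for a fixed center.

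Theorem 3.1 gives such bounds for Gaussian samples with $n\ge2$ and $p\ge n^3$. They depend on one parameter $K$. For $p\le e^n$ this is roughly the degree at which the polynomial kernel has a feature space of dimension $p$. The adversary can cancel the features of lower degree, but not what remains. Both questions turn out to have the same threshold, $\log p\asymp n^2\log n$. Below it spheres guarantee no more than hyperplanes, up to a constant. Above it fixing the center costs only a constant.

The upper bounds combine the entropy method [16, 13], matchings with low crossing number [6], polynomial approximation of thresholds as in [9], and the Gram–Schmidt walk [3] applied to augmented vectors as in [11].

The lower bounds show that the partial labelings of small discrepancy form a set of small Gaussian width. This is related to the volume bound of [8] and to the Gaussian small ball argument for boxes in [19]. Discarding the low-degree terms of a kernel to make it nearly diagonal appears in [4, 5]. Riesz products were brought to discrepancy theory by Halász [10].

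Section 2 collects some geometric facts. In section 3 we state the problem and the result. Section 4 constructs the hard labelings. Section 5 introduces the kernel used in the lower bounds, which are proved in sections 6 and 7. Section 8 compares the three methods.

We write $\|\cdot\|$ for the Euclidean norm, $a^Tb$ for the inner product, $S(x_0,R)$ for the closed ball and $\mu$ for the standard Gaussian measure. The letter $C$ and the symbols $\lesssim,\asymp$ refer to absolute constants. An event is *likely* if it has probability at least $0.999$. A random variable $\xi$ has *proxy* $v$ if $\mathbb Ee^{\tau\xi}\le e^{\tau^2v/2}$ for all real $\tau$.

## 2 Spheres and hyperplanes

We always assume $n\ge2$. We call *quadric* a function
$$q(x)=a(\|x\|^2-n)+b^Tx .$$
Its variance under $\mu$ is $2na^2+\|b\|^2$, and $q$ is *normalized* if this equals one. Every ball and every closed halfspace has the form $\{q\le z\}$ with $q$ normalized.

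The *trace* of a set is its intersection with a given finite set. Every trace of a halfspace is a trace of a ball [2, Proposition 2.1].

**Proposition 2.1** *i) Under $\mu$, a normalized quadric has density at most $C$, and $(\mathbb Eq^{2k})^{1/(2k)}\lesssim\sqrt k$ for $1\le k\le n$.*

*ii) For $M\ge2$ independent Gaussian points $y_i$ it is likely that, for all normalized $q$ and all intervals $I$,*
$$\#\{i:q(y_i)\in I\}\lesssim M\mu(q\in I)+n\log M. \tag{1}$$
*In this case, for all $z$ and all $h\gtrsim (n\log M)/M$,*
$$\sum_i\bigl(1+|q(y_i)-z|/h\bigr)^{-2}\lesssim Mh. \tag{2}$$

**Proof** The variable $\|x-x_0\|^2$ is a mixture of $\chi^2_{n+2N}$ variables, with $N$ Poisson of mean $\|x_0\|^2/2$. Its density is therefore $\lesssim\mathbb E(n+2N)^{-1/2}\lesssim(n+\|x_0\|^2)^{-1/2}$. This proves the density bound for $a\ne0$, and the case $a=0$ is clear. The moment bound follows from the usual Gaussian and $\chi^2$ moments.

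If a family has at most $\Pi$ traces on any $2M$ points, then with probability at least $1-\delta$ each member $S$ contains at most $2M\mu(S)+4\log(4\Pi/\delta)$ sample points. This is the relative deviation inequality of Vapnik and Chervonenkis [17]. Here $\Pi\le(2M)^{Cn}$, which gives (1). Summing (1) over consecutive intervals of length $h$ gives (2). $\square$

We use Haussler's packing lemma [12] in the form of [15]. *If a family of subsets of a finite set has VC dimension at most $d$, and any two members differ on more than a fraction $\delta$ of the elements, then its size is at most twice its largest number of traces on at most $\lceil4d/\delta\rceil$ elements.*

**Proposition 2.2** *i) Let $m=n$ for halfspaces, $m=n+1$ for balls, and $m=1$ for balls with a given center. On a set of at most $p$ points, and for $0<\delta\le1$, there are at most $(C/\delta)^m$ traces such that every trace differs from one of them in at most $\delta p$ points.*

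*ii) Every set of $s\ge8n$ points contains $\lfloor s/4\rfloor$ disjoint pairs, of which each ball splits at most $Cs^{1-1/n}$.*

**Proof** The three families have VC dimension at most $m+1$, and at most $(Cr/m)^m$ traces on $r\ge m$ points. So i) follows from the packing lemma.

For ii), keep one ball for each trace, with no point on its boundary, and give it weight one. Associate with each point the set of balls containing it. This dual family has VC dimension at most $n+2$. By Warren's bound [18] it has at most $(8er/n)^n$ traces on $r\ge n$ balls.

Treat integer weights as multiplicities. By the packing lemma, among any $s/2$ points there are two which are split by a fraction at most $\delta=Cs^{-1/n}$ of the total weight. Select such a pair of unused points, double the weights of the balls splitting it, and repeat $\lfloor s/4\rfloor$ times. If a ball splits $r$ pairs, then $2^r\le(es/n)^{n+1}(1+\delta)^{s/4}$. Finally $n\log(es/n)\lesssim n(s/n)^{1-1/n}\lesssim s^{1-1/n}$. $\square$

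## 3 The problem

Let $X\subset\mathbb R^n$ have $p$ points. A partition $X=\mathcal A\cup\mathcal B$ is a *labeling* $\chi:X\to\{\pm1\}$. We put $\chi(f)=\sum_x\chi(x)f(x)$ and $\chi(S)=\chi(1_S)$. With the better of its two orientations, a set $S$ misclassifies $(p-\mathrm{adv}(\chi,S))/2$ points, where
$$\mathrm{adv}(\chi,S)\stackrel{\triangle}{=}|\chi(S)-\chi(X\setminus S)|.$$
The advantages guaranteed by halfspaces $H$, by spheres and by fixed-center spheres are
$$\mathrm{Lin}(X)=\min_\chi\max_H\mathrm{adv}(\chi,H),\qquad \mathrm{Sph}(X)=\min_\chi\max_{x_0,R}\mathrm{adv}(\chi,S(x_0,R)),$$
$$\mathrm{Fix}(X)=\sup_\nu\min_\chi\int\max_R\mathrm{adv}(\chi,S(x_0,R))\,d\nu(x_0).$$
The probability law $\nu$ may depend on $X$, but not on the labels. For a given center, the best radius is found in $O(p\log p)$ time once the distances are known.

Each of these families has a member containing $X$. Hence $\max_S\mathrm{adv}(\chi,S)$ lies between one and three times the *discrepancy* $\max_S|\chi(S)|$, and we work with the latter.

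We define $K=K(n,p)$ by
$$(en/K)^K=p,\quad K\le n\qquad(p\le e^n),\qquad\qquad K=n\,p^{2/n}/e^2\qquad(p>e^n),$$
and we set
$$K_0=\min\{K,n\},\qquad U=\sqrt p\,K^{-1/4}.$$
For $p\ge n^3$ the definition gives
$$2\le K\le\min\{p,\,np^{2/n}\},\qquad K_0\log(en/K_0)\le\log p\lesssim n\log K. \tag{3}$$

**Theorem 3.1** *Let $n\ge2$ and $p\ge n^3$, and let $X$ consist of $p$ independent standard Gaussian points of $\mathbb R^n$. With probability at least $9/10$,*
$$\mathrm{Lin}(X)\asymp U\sqrt{n\log K_0},\qquad \mathrm{Fix}(X)\asymp U\sqrt{\log K},\qquad \mathrm{Sph}(X)\asymp\mathrm{Lin}(X)+\mathrm{Fix}(X).$$
*Moreover there is an absolute $\eta>0$ such that, on the same event and for every labeling, a standard Gaussian center $x_0$ satisfies $\max_R\mathrm{adv}(\chi,S(x_0,R))\ge\eta U\sqrt{\log K}$ with probability at least $\eta$.*

All these advantages lie almost surely between $1$ and $p$. We may therefore assume that $p$ exceeds any given absolute constant. Since $\mathrm{Sph}\ge\max\{\mathrm{Lin},\mathrm{Fix}\}$, lower bounds are needed only for $\mathrm{Lin}$ and $\mathrm{Fix}$.

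## 4 The construction

Let $0<\omega\le1$. We say that a random labeling $\chi$ of a set $X'$ of at most $p$ points is *$(\omega,N)$-balanced* if:

- $X'$ is split into $N$ groups of equal size, and reversing the labels of any group preserves the law of $\chi$;
- $\chi(r)$ has proxy $C\sum_{x\in X'}r(x)^2$ for every function $r$;
- $\chi(S)$ has proxy $C\omega p$ for every ball $S$.

**Lemma 4.1** *Suppose that such a labeling exists. Consider halfspaces ($m=n$) or balls ($m=n+1$), and let $0<\zeta<1$. Then all but at most $\zeta N$ groups can be labeled with discrepancy $\lesssim\sqrt{\omega p\Lambda}$, where*
$$\Lambda=m+\log(1/\zeta)+\log_+(\omega^{-m}/N).$$

**Proof** Take the nets of Proposition 2.2 with $\delta=2^{-j}\omega$, $j\ge0$. Link each member of a net to a nearest member of the previous net. Every trace is then a sum of one vector from each level $j$. At level $j$ there are at most $(C2^j/\omega)^m$ vectors $r$, and $\chi(r)$ has proxy $v_j=C2^{-j}\omega p$.

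Round each $\chi(r)/(\lambda_j\sqrt{v_j})$ to the nearest integer. For $\lambda_j\ge1$ the result has entropy at most $Ce^{-\lambda_j^2/C}$. If $\lambda_j^2$ is a large constant times $mj+\Lambda$, the total entropy is at most $h=\zeta^2N/2$.

Condition on $\chi$ up to reversals of the groups, choosing a value for which the entropy is still at most $h$. The reversals are uniform on $\{\pm1\}^N$. Hence all rounded values are constant on some $E\subset\{\pm1\}^N$ of density at least $e^{-h}$.

By the bounded differences inequality, $E$ and $-E$ are at Hamming distance at most $\sqrt{2hN}=\zeta N$. So two members of $E$ agree on at most $\zeta N$ groups. Half their difference labels all the other groups, with discrepancy at most $\sum_j\lambda_j\sqrt{v_j}\lesssim\sqrt{\omega p\Lambda}$. $\square$

We first derive versions of the bounds of [13, 14] with absolute constants.

**Proposition 4.2** *Every set of $s$ points of $\mathbb R^n$ has a labeling with halfspace discrepancy $\lesssim\sqrt n\,s^{1/2-1/(2n)}$, and one with ball discrepancy $\lesssim\sqrt{n+(\log s)/n}\;s^{1/2-1/(2n)}$.*

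**Proof** For $s<8n$ any labeling will do. Otherwise give opposite random labels, independently, to the pairs of Proposition 2.2. Lemma 4.1, with $p=s$, $\omega=s^{-1/n}$, $N=\lfloor s/4\rfloor$ and $\zeta=1/2$, labels at least $s/8$ points within the stated bound. Repeat on the remaining points. The bounds decrease geometrically, since $1/2-1/(2n)\ge1/4$. $\square$

On Gaussian data one can do better, by balancing polynomial features.

**Lemma 4.3** *Let $Q$ be a set of even size and $V$ a space of functions on $Q$ of dimension at most $d$. There is a symmetric random labeling of $Q$, with sum zero, such that $\chi(r+F)$ has proxy $C(\sum_Qr^2+d\max_Q F^2)$ for every function $r$ and every $F\in V$.*

**Proof** By John's theorem $V$ has a Euclidean norm between $\max|F|$ and $\sqrt d\max|F|$. Thus $F(x)=\langle F,\phi(x)\rangle$ with $\|\phi(x)\|\le1$.

By [3], vectors $b_i$ of norm at most one admit random signs $\varepsilon_i$ such that $\langle\sum\varepsilon_ib_i,y\rangle$ has proxy $C\|y\|^2$ for every $y$. Split $Q$ into pairs $(x,x')$ and apply this to the vectors $(e_x-e_{x'},\phi(x)-\phi(x'))/\sqrt6$, with $y=(r,F)$. Finally multiply all labels by one independent random sign. $\square$

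We also need a classical approximation. Given an interval of length $2H$, a threshold $z$ and an integer $k\ge1$, there is a polynomial $P$ of degree at most $k$ such that, on the interval,
$$0\le P\le1,\qquad |P(s)-1_{s\le z}|\lesssim(1+k|s-z|/H)^{-1}. \tag{4}$$
To obtain it, rescale to $[-1,1]$, substitute $s=\cos\vartheta$ and take a Fejér mean.

**Proposition 4.4** *Under the assumptions of Theorem 3.1, with probability at least $0.99$, a subset $X'$ omitting at most $2p/n^3$ points has a $(K^{-1/2},N)$-balanced labeling with $\log_+(K^{n/2}/N)\lesssim n\log K_0$.*

**Proof** Assume (1). By Markov's inequality, for a large constant $C_1$ it is likely that at most $p/n^3$ points lie outside $S(0,C_1\sqrt n)$. Discard them. On this ball every normalized quadric is $C$-Lipschitz and bounded by $C\sqrt n$. Let $C_2\ge e$ be a constant, chosen in the second case. In both cases we bound the proxy of a ball $S=\{q\le z\}$.

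*Case $p\le C_2^n$.* Here $K\lesssim K_0$, so $N=1$ is allowed. Use all remaining points as one group, dropping one if their number is odd. Put $k=\lfloor aK_0\rfloor$, with $a$ a small constant, and apply Lemma 4.3 to the polynomials of degree at most $2k$. If $k=0$, then $K\lesssim1$ and there is nothing more to prove.

Let $k\ge1$. By (3), for any given $C$ we can choose $a$ so that $(Cn/k)^{2k}\le p^{0.01}$. In particular $d\le p^{0.01}$.

Choose $H\asymp\sqrt k$ so large that $\mathbb E(2q/H)^{2k}\le2^{-k}$. Take $P$ from (4) on $[-H,H]$, and let $F=P(q)$ and $r=1_S-F$. Outside $[-H,H]$, Chebyshev's extremal inequality gives $|P(s)|\le(2|s|/H)^k$. On our points $(2q/H)^{2k}\le p^{0.01}$, so $\max F^2\le p^{0.01}$.

By (2), the points with $|q|\le H$ contribute $\lesssim p/\sqrt k$ to $\sum r^2$. Integrating (1) over the level sets of $|q|$, the other points contribute $\lesssim p2^{-k}+p^{0.01}n\log p$. Since $n\le p^{1/3}$ and $p/\sqrt K\ge\sqrt p$, the proxy of $\chi(S)$ is $\lesssim p/\sqrt K$.

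*Case $p>C_2^n$.* Cover $S(0,C_1\sqrt n)$ by at most $(3C_1/C_3)^np$ balls of radius $h=C_3\sqrt n\,p^{-1/n}$. This is possible when $C_2\ge C_3/C_1$. Assign each point to one of them. Split the points of each ball into groups of size $2n8^n$ and discard the remainder. For large $C_3$ this discards at most $p/n^3$ points. Then $N\ge p/C^n$, so $K^{n/2}/N\le(Cn)^{n/2}$.

Apply Lemma 4.3 independently in the groups, to the polynomials of degree at most $2n$. Thus $d\le8^n$. A group not split by $S$ contributes zero. A split group lies in $\{|q-z|\le H\}$ with $H=Ch$, so by (1) there are $\lesssim pH/(n8^n)$ of them.

On these groups use (4) with $k=n$ on $[z-H,z+H]$. By (2), the total proxy is $\lesssim pH/n\asymp p/\sqrt K$. $\square$

**Proof of the upper bounds in Theorem 3.1** Apply Lemma 4.1 with $\omega=K^{-1/2}$ and $\zeta=n^{-3}$. Then $\omega p=U^2$. We have $\Lambda\lesssim n\log K_0$ for halfspaces and $\Lambda\lesssim n\log K_0+\log K$ for balls.

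There remain $s\le3p/n^3$ unlabeled points. By (3),
$$s^{1/2-1/(2n)}\lesssim n^{-3/4}p^{1/2-1/(2n)}\le U/\sqrt n .$$
Proposition 4.2 labels them at a cost $\lesssim U$ for halfspaces and $\lesssim U\sqrt{\log K}$ for balls. This proves the bounds for $\mathrm{Lin}$ and $\mathrm{Sph}$.

For $\mathrm{Fix}$ we use the random labeling itself. For any center, the decomposition in Lemma 4.1 with $m=1$ gives
$$\mathbb E\max_R|\chi(S(x_0,R))|\lesssim\sum_{j\ge0}\sqrt{2^{-j}\omega p\,\log(C2^j/\omega)}\lesssim U\sqrt{\log K}.$$
Integrate against $\nu$, choose a realization no worse than the mean, and label $X\setminus X'$ as before. $\square$

## 5 Using the kernels

For the lower bounds, let $Y=(y_1,\dots,y_M)$ be a Gaussian sample of size $M=2p$, and let $X$ be a uniformly random half of it. A labeling of $X$, extended by zero, is a vector $u\in\{0,\pm1\}^M$ whose support determines $X$. Since $\binom{2p}{p}\ge2^p$, we have the following principle.

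**Remark 5.1** If, given $Y$, at most $e^{p/5}$ vectors $u$ have a certain property, then $X$ has a labeling with that property with conditional probability at most $e^{p/5}2^{-p}$.

Let $g$ be a standard Gaussian vector of $\mathbb R^M$. For a symmetric matrix $A$, let $\mathcal N(A,\kappa)$ be the number of eigenvalues below $\kappa$. By Weyl's inequality, $\mathcal N(A-E,\kappa)\le\mathcal N(A,2\kappa)+\|E\|_F^2/\kappa^2$. If $E\succeq0$, the last term may be replaced by $\operatorname{tr}E/\kappa$.

**Lemma 5.2** *There is an absolute $\epsilon>0$ with the following property. Let $A\succeq0$ satisfy $\mathcal N(A,\kappa)\le\epsilon M$, and let $T\subset\{0,\pm1\}^M$ satisfy $\mathbb E\max_{u\in T}u^TAg\le\kappa\sqrt\epsilon M$. Then $|T|\le e^{p/10}$.*

**Proof** Let $P$ project on the eigenspaces of $A$ with eigenvalue below $\kappa$. Since $I\preceq P+\kappa^{-2}A^2$, comparison of covariances gives
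$$\mathbb E\max_Tu^Tg\le\sqrt M\,\mathbb E\|Pg\|+\kappa^{-1}\mathbb E\max_Tu^TAg\le2\sqrt\epsilon M.$$
If $|T|>e^{M/20}$, a greedy selection gives $e^{M/40}$ members at mutual distance $\gtrsim\sqrt M$. By Sudakov's inequality the left side is then $\gtrsim M$, which is a contradiction for small $\epsilon$. $\square$

Fix this $\epsilon$. Fix also a real even Schwartz function $\psi(s)=\int\hat\psi(\tau)e^{i\tau s}d\tau$, with $\int\psi^2=1$ and $\hat\psi$ supported in $1\le|\tau|\le2$. Put
$$w=a_0K^{-1/2}.$$
The constant $a_0$ will be chosen small, and then $p$ large. Implicit constants do not depend on $a_0$ until it has been fixed. By (3), $w\ge a_0p^{-1/2}$.

For $\alpha\in\{0,1\}$, $\theta\in\mathbb R^n$ and $z\in\mathbb R$, define
$$q_\theta(x)=\frac{\theta^Tx-\alpha(\|x\|^2-n)/2}{\sqrt n},\qquad f_{\theta,z}(x)=\frac1{\sqrt w}\,\psi\Bigl(\frac{q_\theta(x)-z}{w}\Bigr).$$
The sets $\{q_\theta\ge s\}$ are halfspaces for $\alpha=0$, and balls centered at $\theta$ for $\alpha=1$. Writing $\psi$ as the integral of its derivative, we get
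$$\Bigl|\sum_iu_if_{\theta,z}(y_i)\Bigr|\lesssim\frac1{\sqrt w}\,\max_s\Bigl|\sum_{q_\theta(y_i)\ge s}u_i\Bigr|. \tag{5}$$
We let $(\theta,z)$ be standard Gaussian in $\mathbb R^{n+1}$. Then
$$\mathbb E_zf_{\theta,z}(x)^2\le1\qquad\text{for all }\theta,x. \tag{6}$$
Our feature map sends $x$ to the function $F_x(\theta,z)=f_{\theta,z}(x)$. Its kernel matrix is $\Sigma_{ij}=\mathbb E_{\theta,z}F_{y_i}F_{y_j}$.

Let $\gamma=e^{-1200}$. We distinguish two regimes, whose properties follow from the definition of $K$:
$$\text{high dimension, }K\le\gamma n:\qquad p=(en/K)^K\le e^n,\quad 50^{3K}\le p^{0.01}; \tag{7}$$
$$\text{low dimension, }K>\gamma n:\qquad n\lesssim\log p,\quad (n/K)^{n/2}\le C^n/p. \tag{8}$$

We recall a consequence of the Hermite expansion. Let $F,F'$ be functions of a standard Gaussian vector which depend only on its components along the unit vectors $e,e'$, respectively. Then their parts of degree at least $J$ satisfy
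$$|\langle F_{\ge J},F'_{\ge J}\rangle|\le\|F\|_2\|F'\|_2\,|e^Te'|^J. \tag{9}$$

**Proposition 5.3** *There is an absolute $\kappa>0$ such that, for $\alpha\in\{0,1\}$, small $a_0$ and large $p$, we have $\mathcal N(\Sigma,4\kappa)\le\epsilon M/4$ with probability at least $0.99$.*

**Proof** Call $x$ *typical* if $1/B\le\|x\|/\sqrt n\le B$ and $|\|x\|^2-n|\le B\sqrt n$. For a large absolute $B$, it is likely that at most $\epsilon M/8$ points of $Y$ are not typical. For typical $x$, the variable $q_\theta(x)-z$ is Gaussian, with bounded mean and with variance in $[1,1+B^2]$. Hence $16\kappa\le\|F_x\|_2^2\le1$ for some $\kappa=\kappa(B)>0$.

In high dimension, let $J=\lceil4K\rceil$ and let $Q$ project on Hermite degree at least $J$ in $\theta$. In low dimension, let $J=\lceil C_4K\rceil$ with $C_4$ large, and let $Q$ project on total degree at least $J$ in $(\theta,z)$. The matrix $\Sigma$ dominates the Gram matrix of the $QF_{y_i}$. We show that the latter is nearly diagonal on the typical points.

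*Diagonal entries.* For fixed $z$, $F_x$ is a function $h$ of the component of $\theta$ along $x$. We have $\int h^2\le B$, and the frequencies of $h$ are at least $1/(Bw)$ in modulus.

Let $T_\varrho$ be the Ornstein–Uhlenbeck operator with $\varrho^2=1-1/J$. The part of $h$ of degree below $J$ has Gaussian norm at most $\varrho^{-J}\|T_\varrho h\|_2\le2\|T_\varrho h\|_2$. Also $T_\varrho h(s)$ is the convolution of $h$ with $N(0,1/J)$, evaluated at $\varrho s$. Plancherel's identity gives, in both regimes,
$$\|F_x-QF_x\|_2^2\le4B\exp(-1/(B^2Jw^2)).$$
So $\|QF_x\|_2^2\ge8\kappa$ when $a_0$ is small compared with $C_4^{-1/2}$.

*Other entries.* In high dimension, (9) gives, for independent Gaussian $x,y$,
$$\mathbb E\langle QF_x,QF_y\rangle^2\le\mathbb E\cos^{2J}\angle(x,y)\le(2J/n)^J\le(9K/n)^{4K}\le p^{-2}.$$
In low dimension we apply (9) to the directions of $(x/\sqrt n,-1)$ and $(y/\sqrt n,-1)$. For typical points, the squared sine of their angle is at least $\|x-y\|^2/(n(1+B^2)^2)$. The expectation restricted to typical pairs is therefore at most
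$$\mathbb E\exp\Bigl(-\frac{J\|x-y\|^2}{n(1+B^2)^2}\Bigr)\le(B^4n/J)^{n/2}\le(C/C_4)^{n/2}/p .$$

Choose $C_4$ and $p$ large. Then it is likely that the off-diagonal part on the typical points has squared Frobenius norm at most $2\kappa^2\epsilon M$. Weyl's inequality and interlacing complete the proof. $\square$

## 6 The fixed center

Here $\alpha=1$, so every $q_\theta$ has variance at least $1/2$. Put $\rho=\int f_{\theta,z}f_{\theta',z'}\,d\mu$.

**Lemma 6.1** *Let $\delta=C_5w^{1/10}$, with $C_5$ a large constant and $a_0$ small. For independent standard Gaussian $(\theta,z)$ and $(\theta',z')$,*
$$\mathbb P(|\rho|>\delta/2)\lesssim w^{1/5}/p .$$
*If instead $\theta'=\theta$, then $\mathbb E_{z,z'}\rho^2\lesssim w$.*

**Proof** For $\theta'=\theta$ we have $\mathbb E_{z,z'}\rho^2=\mathbb E_{x,y}(\mathbb E_zf_{\theta,z}(x)f_{\theta,z}(y))^2$. The inner mean is $\lesssim(1+|q_\theta(x)-q_\theta(y)|/w)^{-1}$ in modulus. The last claim follows from the density bound.

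Let $\Delta=(\theta'-\theta)/\sqrt n$ and $\ell=w^{2/5}$. If $q_\theta(x)$ and $q_{\theta'}(x)$ lie in given intervals of length $w$, then $\Delta^Tx$ lies in an interval of length $2w$. This has probability at most $w/\|\Delta\|$.

Given $\Delta^Tx$, the condition on $q_\theta$ has probability $\lesssim\sqrt w$. For $n\ge3$ this follows from Proposition 2.1 in dimension $n-1$. For $n=2$, the remaining coordinate is confined to a set of length $\lesssim\sqrt w$. Summing over pairs of intervals, we get $|\rho|\lesssim\sqrt w/\|\Delta\|$. Thus $|\rho|\le\delta/2$ unless $\|\Delta\|\le\ell$.

We have $\mathbb P(\|\Delta\|\le\ell)\le(2\ell)^n$. In high dimension this is at most $w^{1/5}e^{-n}\le w^{1/5}/p$, as required.

In low dimension we write
$$\rho=\frac1w\iint\hat\psi(\tau)\hat\psi(\tau')e^{-i(\tau z-\tau'z')/w}\,\Phi\,d\tau\,d\tau',\qquad\Phi=\int e^{i(\tau q_\theta-\tau'q_{\theta'})/w}d\mu. \tag{10}$$
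Put $\xi=(\tau-\tau')/w$. For either value of $\alpha$, Plancherel's identity and a Gaussian integral give
$$\mathbb E_{z,z'}\rho^2\lesssim\iint_{1\le|\tau|,|\tau'|\le2}|\Phi|^2d\tau\,d\tau',\qquad|\Phi|^2=\Bigl(1+\frac{\alpha\xi^2}n\Bigr)^{-n/2}\exp\Bigl(-\frac{\|\tau\theta-\tau'\theta'\|^2}{w^2(n+\alpha\xi^2)}\Bigr). \tag{11}$$
For $\alpha=1$, the mean of the exponential over $\theta'$ is at most $(w^2(n+\xi^2))^{n/2}$. Together with the bound $(2\ell)^n$, this gives
$$\mathbb E\bigl[|\Phi|^2;\|\Delta\|\le\ell\bigr]\le(\sqrt n\,w)^n\min\Bigl\{1,\Bigl(\frac{2\ell}{|\tau-\tau'|}\Bigr)^n\Bigr\}.$$
Since $n\ge2$, integration yields $\mathbb E[\rho^2;\|\Delta\|\le\ell]\lesssim\ell(\sqrt nw)^n$. By (8) this is $\lesssim\ell/p$ for small $a_0$. Now apply Chebyshev's inequality. $\square$

**Proof of the lower bound for Fix** Draw $p$ independent Gaussian centers $\theta_j$. Let $\pi$ be the law of $a=(j,z)$, with $j$ uniform and $z$ Gaussian. Put
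$$v_a=M^{-1/2}\bigl(f_{\theta_j,z}(y_i)\bigr)_{i\le M},\qquad\hat\Sigma=M\int v_av_a^T\,d\pi .$$
With probability at least $0.98$ over $Y$ and the centers,
$$\sup_a\|v_a\|\lesssim1,\qquad\mathcal N(\hat\Sigma,2\kappa)\le\epsilon M/2,\qquad(\pi\otimes\pi)\{|v_a^Tv_b|>\delta\}\le\delta/M. \tag{12}$$
The first bound follows from (2). For the second, $\hat\Sigma$ is, given $Y$, an average of $p$ independent matrices with mean $\Sigma$. By (6) and the last claim of Lemma 6.1, $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\lesssim(M+M^2w)/p$. We then use Markov's inequality and Proposition 5.3.

For the third, Bernstein's inequality gives $\mathbb P_Y(|v_a^Tv_b-\rho|>\delta/2)\le2e^{-Mw\delta^2/C}\le e^{-p^{1/3}}$. Treating $j=j'$ and $j\ne j'$ separately in Lemma 6.1, the measure in (12) has mean $\lesssim w^{1/5}/p$. Markov's inequality applies again.

Assume (12), and let $\eta$ be a small constant. There are at most $e^{p/10}$ sets $Z$ of at least $(1-2\eta)p$ centers. Fix one. Let $T$ consist of the vectors $u\in\{0,\pm1\}^M$ of discrepancy at most $D$ on all balls centered in $Z$. In what follows, integrals are restricted to $j\in Z$.

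Let $\Sigma_Z=M\int v_av_a^Td\pi$. By (6), $\operatorname{tr}\Sigma_Z\le M$ and $\operatorname{tr}(\hat\Sigma-\Sigma_Z)\le2\eta M$. Let $\Pi$ project on the eigenspaces of $\Sigma_Z$ with eigenvalue at most $4/\epsilon$, and put $A=\Sigma_Z\Pi$. For small $\eta$ we have $\mathcal N(A,\kappa)\le\epsilon M$ and $\operatorname{tr}A^2\lesssim M$.

For $t>0$ define
$$G_a=v_a^T\Pi g,\qquad r_{ab}=v_a^T\Pi v_b,\qquad H_a=t^{-1}\sinh(tG_a)\,e^{-t^2r_{aa}/2}.$$
Then $Ag=M\int G_av_a\,d\pi$ and $\mathbb E|H_a|\le1/t$. Moreover
$$\bigl|\mathbb E(H_a-G_a)(H_b-G_b)\bigr|=\bigl|t^{-2}\sinh(t^2r_{ab})-r_{ab}\bigr|\le r_{ab}^2e^{Ct^2}.$$
Since $M^2\iint r_{ab}^2=\operatorname{tr}A^2$, (12) gives
$$\mathbb E\Bigl\|Ag-M\int H_av_a\,d\pi\Bigr\|^2\le e^{Ct^2}M^2\iint|v_a^Tv_b|\,r_{ab}^2\lesssim e^{Ct^2}\delta M .$$
Choose $t^2\asymp\log(1/w)$ so that $e^{Ct^2}=w^{-1/20}$. By (5), $|u^Tv_a|\lesssim D/\sqrt{Mw}$ for $u\in T$. Hence
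$$\mathbb E\max_{u\in T}u^TAg\lesssim M\Bigl(\frac{D}{t\sqrt{Mw}}+w^{1/40}\Bigr).$$

Fix $a_0$ small, and let $D$ be a small constant times $t\sqrt{Mw}$. Then $D\gtrsim U\sqrt{\log K}$, and Lemma 5.2 gives $|T|\le e^{p/10}$. By Remark 5.1, with probability at least $0.97$ every labeling of $X$ has discrepancy above $D$ at more than $2\eta p$ of the sampled centers.

Call $X$ *bad* if, for some labeling, the centers with discrepancy above $D$ have Gaussian measure less than $\eta$. Given a bad $X$, with probability at least $1/2$ at most $2\eta p$ sampled centers belong to that set. So $X$ is bad with probability at most $0.06$. After decreasing $\eta$ if necessary, this proves the last assertion of Theorem 3.1, and hence the lower bound for $\mathrm{Fix}$. $\square$

## 7 The hyperplanes

Now $\alpha=0$. Here $t^2$ has to be of order $n\log K_0$, and we replace the exponential weights by Riesz products. We write $f(Y)=(f(y_i))_{i\le M}$.

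**Lemma 7.1** *Let $\pi$ be a probability law on functions with $\int f^4d\mu\le L$, invariant under $f\mapsto-f$. Let $t>0$ satisfy $Lt^4\le M$. For independent $f,f'$ of law $\pi$, put $\rho=\int ff'd\mu$ and $m_r=\mathbb E|\rho|^re^{t^2|\rho|}$. Set*
$$\lambda=t/\sqrt M,\qquad W_f=\prod_{i\le M}(1+\lambda g_if(y_i)),\qquad A=\int f(Y)f(Y)^Td\pi .$$
*Then, taking means over $Y$ and $g$,*
$$\mathbb E|W_f|\le e^3,\qquad\mathbb E\Bigl\|\lambda^{-1}\int W_f\,f(Y)\,d\pi-Ag\Bigr\|^2\le Mt^4(Mm_4+Lm_2).$$

**Proof** From $|1+\xi|\le1+\xi+\xi^4$ we get $\mathbb E|W_f|\le(1+3\lambda^4L)^M\le e^3$.

Let $W_f^i$ be the product without its $i$-th factor. The $i$-th coordinate of the error is $\lambda^{-1}E_i+g_iE_i'$, where
$$E_i=\int f(y_i)\Bigl(W^i_f-1-\lambda\sum_{j\ne i}g_jf(y_j)\Bigr)d\pi,\qquad E_i'=\int f(y_i)^2(W_f^i-1)\,d\pi .$$
Both are independent of $g_i$. Independence of the pairs $(g_j,y_j)$ gives
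$$\mathbb EE_i^2=\mathbb E\,\rho\bigl[(1+\lambda^2\rho)^{M-1}-1-(M-1)\lambda^2\rho\bigr],$$
$$\mathbb EE_i'^2=\mathbb E\Bigl(\int f^2f'^2d\mu\Bigr)\bigl[(1+\lambda^2\rho)^{M-1}-1\bigr].$$
By symmetry only even powers of $\rho$ survive. So the first mean is at most $\mathbb E\rho(\sinh t^2\rho-t^2\rho)\le t^6m_4$. The second is at most $L\,\mathbb E(\cosh t^2\rho-1)\le Lt^4m_2$. $\square$

We now choose $\pi$. Put $\sigma=\|\theta\|/\sqrt n$, and replace $f_{\theta,z}$ by zero unless $1/B\le\sigma\le B$. By (6), for a large constant $B$ this removes from $\Sigma$ a positive semidefinite matrix of trace at most $\kappa\epsilon M/4$. The remaining functions satisfy $\|f\|_2^2\le B$ and $\|f\|_4^4\lesssim1/w$.

In high dimension we also subtract from each function its Hermite components, in the variable $x$, of degree below $k$. Here $k$ is the largest integer such that their number $d=\binom{n+k-1}{k-1}$ is at most $p^{0.9}$. In low dimension nothing is subtracted, and $d=0$. Finally we multiply by a random sign. The resulting law is $\pi$.

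The subtraction leaves the quadratic form of the kernel matrix unchanged on a subspace of codimension at most $d$. On the event of Proposition 5.3 we therefore have $\mathcal N(A,\kappa)\le\epsilon M$.

**Proposition 7.2** *For this law there is $t$ with $t^2\gtrsim n\log K_0$ and $Lt^4\le M$, such that $t^4(Mm_4+Lm_2)$ is below any prescribed positive constant, provided $a_0$ is small and $p$ is large.*

**Proof** Let $s$ be the cosine of the angle between $\theta$ and $\theta'$. It is independent of $\sigma,\sigma',z,z'$.

*Low dimension.* Put $v=(1-|s|)/(Bw)^2$. On the support of $\hat\psi$, (11) gives
$$|\Phi|\le e^{-v}\exp\bigl(-(|\tau|\sigma-|\tau'|\sigma')^2/(2w^2)\bigr).$$
So (10) and (11) yield $|\rho|\le C_6e^{-v}$ and $\mathbb E_{z,z'}\rho^2\lesssim we^{-2v}$. The area of a spherical cap gives $\mathbb P(v\le r)\le(Cw\sqrt r)^{n-1}$, and hence $\mathbb Ee^{-2v}\le(Cw\sqrt n)^{n-1}$.

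Take $t^2=n\log n/(8C_6)$. Then $e^{t^2|\rho|}\le n^{n/8}$ always, and $e^{t^2|\rho|}\le C^n$ when $v>n^{1/4}$. By (8),
$$m_2\lesssim w\Bigl[n^{n/8}(Cwn^{1/8})^{n-1}+C^n(Cw\sqrt n)^{n-1}\Bigr]\le(Cw\sqrt n)^n\le(Ca_0)^n/p .$$
Also $m_4\lesssim m_2$ and $L\lesssim\sqrt p/a_0$. Since $n\lesssim\log p$, for large $p$ both $L$ and $Lt^4$ are at most $M$. So the quantity to be bounded is $\lesssim n^4(Ca_0)^n$, which is small uniformly in $n$.

*High dimension.* If $j=\lceil2K\rceil$, then $\binom{n+j}j\ge(n/3K)^{2K}\ge p$. Thus $k\le3K$. Maximality of $k$ gives
$$p^{0.9}<\binom{n+k}k\le(2en/k)^k, \tag{13}$$
which forces $k\ge K/10$. Also $k\ge2$, since $p\ge n^3$.

Take $t^2=n\log k/(16B)$. By (9), $|\rho|\le B|s|^k$. Moreover
$$\log\frac1{1-s^2}\ge\sum_{1\le j\le k/2}\frac{s^{2j}}j\ge\frac12|s|^k\log k,$$
so $e^{t^2|\rho|}\le(1-s^2)^{-n/8}$. The density of $s$ is at most $\sqrt n(1-s^2)^{(n-3)/2}$, and $n\ge12$ in this regime. For $r=2,4$ we obtain
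$$m_r\lesssim\sqrt n\int|s|^{rk}e^{-ns^2/4}ds\lesssim(8k/n)^{rk/2}.$$
By (13) and (7), $(8k/n)^k\le(16e)^kp^{-0.9}\le p^{-0.89}$. Hence $m_2\lesssim p^{-0.89}$ and $m_4\lesssim p^{-1.78}$.

Gaussian hypercontractivity gives $L\lesssim1/w+9^k$. For large $p$ we thus have $L\le p^{0.02}$, and also $t^4\le p^{0.68}$, because $n\le p^{1/3}$. All the claims follow. $\square$

**Proof of the lower bound for Lin** Let $\mathbf h(x)\in\mathbb R^d$ list the orthonormal Hermite polynomials that were removed. With probability at least $0.98$, the sample $Y$ has the following properties:

- $\mathcal N(A,\kappa)\le\epsilon M$;
- $\sum_i\|\mathbf h(y_i)\|\le p^2$;
- $\mathbb E_g\int|W_f|d\pi\lesssim1$, and the second bound of Lemma 7.1 holds for the mean over $g$ alone, up to a factor $1000$.

Consider the vectors $u\in\{0,\pm1\}^M$ of halfspace discrepancy at most $D$. Classify them by the unit cube of $\mathbb R^d$ containing $\sum_iu_i\mathbf h(y_i)$. There are at most $(3p^2)^d\le e^{p/10}$ classes.

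Let $T$ be one class, and fix $u'\in T$. By (5), for every $u\in T$ and $\pi$-almost every $f$,
$$|(u-u')^Tf(Y)|\lesssim D/\sqrt w+\sqrt d .$$
Consequently
$$\mathbb E\max_Tu^TAg=\mathbb E\max_T(u-u')^TAg\lesssim M\Bigl(\frac D{t\sqrt{Mw}}+\frac{\sqrt d}{t\sqrt M}+t^2\sqrt{Mm_4+Lm_2}\Bigr).$$

Take $t$ and $a_0$ from Proposition 7.2, and let $D$ be a small constant times $t\sqrt{Mw}$. Lemma 5.2 gives $|T|\le e^{p/10}$. By Remark 5.1, with probability at least $0.97$ every labeling of $X$ has halfspace discrepancy above $D\gtrsim U\sqrt{n\log K_0}$.

The failure probabilities in sections 4, 6 and 7 add up to at most $0.01+0.06+0.03$. This completes the proof of Theorem 3.1. $\square$

## 8 Comparison of the three methods

Table 1 evaluates Theorem 3.1 in three ranges, always for Gaussian data with $p\ge n^3$. In each range, $\mathrm{Sph}$ has the order of the larger entry.

Table 1: **Order of the guaranteed advantage**

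| Sample size | Best hyperplane | One random center |
|---|---|---|
| $p\le n^{A}$, with $A$ fixed | $\sqrt{np}$ | $\sqrt p$ |
| $\log p\asymp n$ | $n^{1/4}\sqrt{p\log n}$ | $n^{-1/4}\sqrt{p\log n}$ |
| $p\ge e^n$ | $n^{1/4}\sqrt{\log n}\;p^{1/2-1/(2n)}$ | $n^{-1/4}\sqrt{\log n+\frac{\log p}n}\;p^{1/2-1/(2n)}$ |

**Corollary 8.1** *Under the assumptions and on the event of Theorem 3.1:*

*i) $\mathrm{Lin}(X)/\sqrt{np}$ stays bounded away from zero if and only if $\log p/\log n$ stays bounded;*

*ii) we have*
$$\Bigl(\frac{\mathrm{Fix}(X)}{\mathrm{Lin}(X)}\Bigr)^2\asymp\frac1n+\frac{\log p}{n^2\log n}.$$
*Hence $\mathrm{Sph}\asymp\mathrm{Lin}$ exactly when $\log p\lesssim n^2\log n$, and $\mathrm{Sph}\asymp\mathrm{Fix}$ exactly when $\log p\gtrsim n^2\log n$.*

**Proof** The ratio in i) has order $K^{-1/4}\sqrt{\log K_0}$, and $K$ is bounded exactly when $\log p/\log n$ is bounded. The ratio in ii) has order $\log K/(n\log K_0)$. This equals $1/n$ for $p\le e^n$. For $p>e^n$ we have $K_0=n$ and $\log K\asymp\log n+(\log p)/n$. $\square$

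**Remark.** These comparisons concern the least favourable labeling for each method, and training error only. They do not cover $p<n^3$, or centers computed from the labels. For arbitrary sets of $p\ge\max\{e^n,n^3\}$ points, Theorem 3.1 and Proposition 4.2 place the largest value of $\mathrm{Lin}(X)/p^{1/2-1/(2n)}$ between the orders $n^{1/4}\sqrt{\log n}$ and $\sqrt n$. We leave its exact order open.

## References

[1] R. Alexander, Geometric methods in the study of irregularities of distribution, Combinatorica, 10, 115-136, 1990.

[2] A. Astorino and M. Gaudioso, Spherical separation and kernel transformations for classification problems, Technical Report RT-ICAR-CS-03-16, ICAR-CNR, 2003.

[3] N. Bansal, D. Dadush, S. Garg and S. Lovett, The Gram–Schmidt walk: a cure for the Banaszczyk blues, Theory of Computing, 15, article 21, 2019.

[4] D. Bilyk and J. S. Brauchart, On the lower bounds for the spherical cap discrepancy, arXiv:2502.15984, 2025.

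[5] S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer, Network size and weights size for memorization with two-layers neural networks, Proceedings of NeurIPS, 2020.

[6] B. Chazelle and E. Welzl, Quasi-optimal range searching in spaces of finite VC-dimension, Discrete and Computational Geometry, 4, 467-489, 1989.

[7] M. Csikós and N. H. Mustafa, Algorithms for discrepancy, matchings and approximations: fast, simple, and practical, arXiv:2209.01147, 2022.

[8] D. Dadush, A. Nikolov, K. Talwar and N. Tomczak-Jaegermann, Balancing vectors in any norm, Proceedings of FOCS, 2018.

[9] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio and E. Viola, Bounded independence fools halfspaces, SIAM Journal on Computing, 39, 3441-3462, 2010.

[10] G. Halász, On Roth's method in the theory of irregularities of point distributions, in Recent Progress in Analytic Number Theory, vol. 2, Academic Press, 79-94, 1981.

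[11] C. Harshaw, F. Sävje, D. A. Spielman and P. Zhang, Balancing covariates in randomized experiments with the Gram–Schmidt walk design, Journal of the American Statistical Association, 119, 2024.

[12] D. Haussler, Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension, Journal of Combinatorial Theory A, 69, 217-232, 1995.

[13] J. Matoušek, Tight upper bounds for the discrepancy of half-spaces, Discrete and Computational Geometry, 13, 593-601, 1995.

[14] J. Matoušek, E. Welzl and L. Wernisch, Discrepancy and approximations for bounded VC-dimension, Combinatorica, 13, 455-466, 1993.

[15] N. H. Mustafa, A simple proof of the shallow packing lemma, Discrete and Computational Geometry, 55, 739-743, 2016.

[16] J. Spencer, Six standard deviations suffice, Transactions of the American Mathematical Society, 289, 679-706, 1985.

[17] V. Vapnik, Statistical Learning Theory, Wiley, New York, 1998.

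[18] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Transactions of the American Mathematical Society, 133, 167-178, 1968.

[19] N. Wengiel, Resolving Tusnády's problem, arXiv:2611.06998, 2026.
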